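# Near-tightness of the convex bound on algebraic connectivity for degree-constrained graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Boyd bound the algebraic connectivity $\lambda_2$ in a family of graphs by $\bar\lambda$, the maximum of $\lambda_2$ over the convex hull of the Laplacians of the family. We consider families defined by required edges, forbidden edges, an interval for each degree, and at most one linear budget. We show that every such family contains a graph with algebraic connectivity at least $\bar\lambda-O(\bar\lambda^{1/2})$. The constant is absolute, and the order of the error is best possible. More generally, every matrix in the convex hull can be rounded to a graph in the family so that the square root of each eigenvalue moves by at most a constant. The graph is unweighted and meets all constraints exactly. As an application, every graphical sequence $1\le d_1\le\cdots\le d_n$ has a simple realization with $d_{k-1}-O(\sqrt{d_{k-1}})\le\lambda_k\le d_k+O(\sqrt{d_k})$ for all $k\ge2$.

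## 1. Introduction

Let $G$ be a simple graph on the nodes $1,\dots,n$, where $n\ge2$, with edge set $E(G)$ and degrees $d_i(G)$. Its Laplacian is the symmetric matrix $L(G)$ with
$$x^TL(G)x=\sum_{\{i,j\}\in E(G)}(x_i-x_j)^2 .$$
We write $0=\lambda_1\le\lambda_2\le\cdots\le\lambda_n$ for its eigenvalues, so that $\lambda_2$ is the *algebraic connectivity*.

For a family $\mathcal G$ of such graphs, with Laplacians $\mathcal L(\mathcal G)$, Ghosh and Boyd [9] proposed the bound
$$\lambda^\star=\max\{\lambda_2(L)\mid L\in\mathcal L(\mathcal G)\}\ \le\ \bar\lambda=\max\{\lambda_2(L)\mid L\in\mathbf{Co}\,\mathcal L(\mathcal G)\},$$
where $\mathbf{Co}$ is the convex hull. They evaluated $\bar\lambda$ for several symmetric families. Our question is whether any graph in $\mathcal G$ comes close to this bound.

We call a non-empty family $\mathcal G$ *degree-constrained* if it consists of all graphs with
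$$E_0\subseteq E(G)\subseteq E_1,\qquad g_i\le d_i(G)\le f_i,\quad i=1,\dots,n, \tag{1}$$
for given edge sets $E_0,E_1$ and integers $g_i,f_i$. No symmetry is assumed, and $g_i=f_i$ is allowed. We compare positive semidefinite matrices using the metric
$$\operatorname{dist}(L,L')=\max_{\|x\|=1}\Big|\sqrt{x^TLx}-\sqrt{x^TL'x}\Big| .$$
By the Courant–Fischer theorem,
$$\big|\sqrt{\lambda_k(L)}-\sqrt{\lambda_k(L')}\big|\le\operatorname{dist}(L,L'),\qquad k=1,\dots,n. \tag{2}$$

Our main result is the following. Throughout, $C=2000$.

**Theorem.** *Let $\mathcal G$ be degree-constrained. Every $L\in\mathbf{Co}\,\mathcal L(\mathcal G)$ is a convex combination of Laplacians $L(G)$ with $G\in\mathcal G$ and $\operatorname{dist}(L(G),L)\le C$.*

Suppose we add to (1) one *budget* $\sum_{e\in E(G)}c_e\le c_0$, with arbitrary real costs. If a convex combination meets the budget on average, then one of its terms meets it. So for every degree-constrained family, and every non-empty subfamily cut out by one budget, each matrix in the convex hull is within distance $C$ of a member. In particular $\sqrt{\lambda^\star}\ge\bar\lambda^{1/2}-C$, and
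$$\bar\lambda-2C\bar\lambda^{1/2}\ \le\ \lambda^\star\ \le\ \bar\lambda . \tag{3}$$
The order of the error cannot be improved, and (3) fails if two budgets are allowed (Section 3.4).

For the families (1), deciding whether $\lambda^\star>0$ is NP-hard, since $g_i=f_i=2$ gives the Hamiltonian cycle problem. In contrast, $\bar\lambda$ can be approximated to any accuracy in polynomial time, using matching algorithms and the ellipsoid method [10]. Thus convex optimization determines $\sqrt{\lambda^\star}$ to within an additive constant. The theorem itself is an existence result, and we claim no running time for finding the graph. We have not optimized $C$, so the lower bound is informative only for large $\bar\lambda$.

### 1.1. Previous work

Fiedler [8] showed that
$$\lambda_2(L(G))\le\frac{n}{n-1}\,d_{\min}. \tag{4}$$
Exact values of $\lambda^\star$ are difficult to find. The case of $2n-4$ edges, conjectured in [14], was settled only recently; see [4]. For a prescribed degree sequence, Edmonds [5] proved that some realization is $d_{\min}$-edge-connected when $d_{\min}\ge2$. Section 3.1 gives a spectral counterpart. Realizations with small spectral gap are constructed in [1].

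Dimension-free spectral rounding with two-sided error goes back to the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [19], refined in [15]. Lau and Zhou [17] apply spectral rounding to network design, including algebraic connectivity under a budget. When there are no degree constraints, these methods already give estimates similar to (3). They preserve degrees only approximately.

Exact degrees have been obtained in other ways. The sparsifiers of [12,16] preserve degrees but reweight the edges, and short cycle decompositions [3] lose powers of $\log n$. Two recent results are closer to ours. Ercan [6, Corollary 7.8] signs the edges of a graph so that the signed adjacency matrix has norm $O(\sqrt{d_{\max}})$ and the signed degrees are bounded, though not necessarily zero. In [23, Lemma 4], a $k$-regular spanning subgraph with spectral error $O(\sqrt k)$ is found in a $d$-regular bipartite graph with $\lambda_2\ge d/2$. Our theorem needs no regularity, bipartiteness or expansion. It also bounds the error in each eigenvalue in terms of that eigenvalue, however large the degrees are.

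Several ingredients of the proof are borrowed. The potential in Section 2.3 holds a reserve that is concave in each unfinished variable, an idea from the algorithmic proofs of Kadison–Singer by Ezeunala and Jiang [7]; see also Kathuria [13]. Finding a descent direction inside a subspace by a trace estimate is as in [16]. Discarding constraints that have few unfinished variables is due to Beck and Fiala [2], and rounding digit by digit follows [18]. The uncrossing argument in the appendix follows Jain [11].

## 2. The method

### 2.1. The basic estimate

We work with vectors $y$ indexed by pairs of nodes, and extend vectors by zero where needed. For $e=\{i,j\}$, let $b_e$ have entries $1$ and $-1$ at the two ends of $e$, and zeros elsewhere. Put
$$L(y)=\sum_e y_eb_eb_e^T,\qquad d_i(y)=\sum_{e\ni i}y_e .$$
For $y,y'\ge0$ we write $\|x\|_y=(x^TL(y)x)^{1/2}$ and $\operatorname{dist}(y,y')=\operatorname{dist}(L(y),L(y'))$.

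A set of edges is *$K$-sparse* if it can be oriented so that at most $K$ edges leave each node. We will use two standard facts.

* *Peeling.* Suppose non-negative edge weights total at most $k|U|$ inside every node set $U$. Then there is an orientation in which the weight leaving each node is at most $2k$. To find it, repeatedly delete a node of least weighted degree, and orient its remaining edges away from it.
* *Effective resistances.* For $y\ge0$ and every node set $U$,
$$\sum_{e\subseteq U}y_e\,b_e^TL(y)^\dagger b_e\le|U|, \tag{5}$$
where $\dagger$ denotes the pseudo-inverse. Indeed, the sum is $\mathbf{Tr}(L(y)^\dagger L_U)$ for a matrix $0\preceq L_U\preceq L(y)$ of rank at most $|U|$.

Given an orientation, let $d_i^+(s)$ be the sum of $s_e$ over the edges leaving $i$. Since $(x_i-x_j)^2=x_j^2-x_i^2+2x_i(x_i-x_j)$, every real vector $s$ satisfies
$$x^TL(s)x=\sum_i\big(d_i(s)-2d_i^+(s)\big)x_i^2+2\sum_{e=(i\to j)}s_e\,x_i(x_i-x_j). \tag{6}$$
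This identity shows that sparse changes are harmless if they nearly preserve degrees.

**Claim 1.** *Let $y,y'\ge0$. Suppose $s=y'-y$ has $K$-sparse support, $|s_e|\le\eta$ for all $e$, and $|d_i(s)|\le D$ for all $i$. Then $\operatorname{dist}(y,y')\le4\sqrt{K\eta}+\sqrt D$.*

To prove this, take a unit vector $x$. Let $\sigma$ and $t$ be the sum and the absolute difference of $\|x\|_y$ and $\|x\|_{y'}$. The first sum in (6) is at most $D+2K\eta$ in absolute value. Applying Cauchy–Schwarz to the second, with $|s_e|\le y_e+y'_e$, we get
$$t\sigma\le D+2K\eta+2\sqrt{K\eta}\,\sigma .$$
Since $t\le\sigma$, this gives $t\le2\sqrt{K\eta}+\sqrt{D+2K\eta}$, and Claim 1 follows.

### 2.2. Exploiting the structure of the hull

Fix a degree-constrained family $\mathcal G$ and a cost vector $c$. Let $P$ be the convex hull of the edge indicator vectors of the graphs in $\mathcal G$, so that $\mathbf{Co}\,\mathcal L(\mathcal G)=\{L(y)\mid y\in P\}$. We use only the following two properties of $P$, which are proved in the appendix.

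**Claim 2.** *Let $y\in P$, let $U$ be a node set, and let $F$ be a set of edges inside $U$ with $0<y_e<1$ for $e\in F$. There is a subspace of $\mathbf R^F$ of dimension at least $|F|-5|U|$ such that each of its elements $h$ has $d_i(h)=0$ for all $i$, and $y+\tau h\in P$ for all small $|\tau|$.*

**Claim 3.** *Every $y\in P$ is a convex combination of indicator vectors of graphs $G\in\mathcal G$ with $|d_i(G)-d_i(y)|\le2$ for all $i$.*

For an integer $k\ge0$, we say that $y$ is *$k$-rounded* if the edges on which $y_e$ is not a multiple of $2^{-k}$ form a 12-sparse set.

**Claim 4.** *For $y\in P$ and $k\ge0$, there is a $k$-rounded $y'\in P$ with the same degrees and cost as $y$, such that*
$$2^{-k}\lfloor2^ky_e\rfloor\le y'_e\le2^{-k}\lceil2^ky_e\rceil\quad\text{for all }e. \tag{7}$$

The points of $P$ that satisfy (7) and have the degrees and cost of $y$ form a non-empty polytope. Let $y'$ be a vertex of it. Suppose some $U$ contains more than $6|U|$ edges on which $y'_e$ is not a multiple of $2^{-k}$. Claim 2 gives a subspace of dimension at least two supported on these edges, and hence a non-zero $h$ in it with $c^Th=0$. Then $y'\pm\tau h$ lies in the polytope for small $\tau$, a contradiction. So there is no such $U$, and Claim 4 follows by peeling.

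### 2.3. Rounding one binary digit

We now come to the main step. Let $K=15000$.

**Claim 5.** *Let $y\in P$ and $\eta>0$, and let $F_0$ be a set of edges with $\eta\le y_e\le1-\eta$ for $e\in F_0$. There is $s\in[-1,1]^{F_0}$ such that*
$$y+\eta s\in P,\qquad c^Ts=0,\qquad \operatorname{dist}(y,y+\eta s)\le90\sqrt\eta,$$
*and the set $\{e\in F_0\mid|s_e|<1\}$ is $K$-sparse.*

The proof uses a potential with one term for each node. Keeping all its terms constant to first order takes only one linear condition per node, and Claim 2 leaves room for these conditions.

*Reduction to a matrix norm.* Let $L_0$ be the Laplacian of the unweighted graph $F_0$. For $e\in F_0$, let $\tilde v_e=(L_0^\dagger)^{1/2}b_e$. These vectors are non-zero. By (5) and peeling, we can orient $F_0$ so that
$$\sum_{e\in F_0}\tilde v_e\tilde v_e^T\preceq I,\qquad\sum_{e:\,i(e)=i}\|\tilde v_e\|^2\le2\quad\text{for all }i, \tag{8}$$
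where $i(e)$ is the tail of $e$. We choose the sign of $b_e$ so that its entry at $i(e)$ is $1$.

Let $R(s)$ be the $n\times n$ matrix whose $i$th row is $\sum_{e:\,i(e)=i}s_e\tilde v_e^T$. We will maintain
$$s\in[-1,1]^{F_0},\quad y+\eta s\in P,\quad c^Ts=0,\quad d_i(s)=d_i^+(s)=0\ \text{ for all }i. \tag{9}$$
Under these conditions, (6) reads $x^TL(s)x=2x^TR(s)L_0^{1/2}x$. Since $\eta L_0\preceq L(y)$, every unit vector $x$ satisfies
$$\big|\,\|x\|_{y+\eta s}^2-\|x\|_y^2\,\big|\le2\sqrt\eta\,\|R(s)\|\,\|x\|_y .$$
Therefore
$$\operatorname{dist}(y,y+\eta s)\le2\sqrt\eta\,\|R(s)\|. \tag{10}$$

*The potential.* In $\mathbf R^{2n}$, let $u_1,\dots,u_n$ be the first $n$ unit vectors, and let $v_e=(0,\tilde v_e)$. A *state* consists of a node set $U$, a set $F\subseteq F_0$ of *active* edges with both ends in $U$, a vector $s$ satisfying (9), and a vector $\alpha\in\mathbf R^n$. Define
$$M=\begin{bmatrix}\mathbf{diag}(\alpha)&R(s)\\R(s)^T&400I\end{bmatrix}-120\sum_{e\in F}(2-s_e^2)v_ev_e^T,$$
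$$B_i=\frac1{2n}I+u_iu_i^T+40\sum_{e\in F:\,i(e)=i}(2-s_e^2)v_ev_e^T,$$
and, when $M\succ0$,
$$\phi_i=\alpha_i+\mathbf{Tr}(B_iM^{-1}),\qquad\Phi=\sum_{i\in U}n^{\phi_i}.$$
The state is *admissible* if $M\succ0$, $\Phi\le n^5$, and $\alpha_i\le5$ for $i\notin U$.

Write $X=M^{-1}$ and $a_e=v_e^TXv_e$. In an admissible state, each $i\in U$ has $\alpha_i>0$ and $\phi_i\le5$, so
$$\alpha_i\le5,\qquad \mathbf{Tr}\,X\le10n,\qquad X_{ii}\le5,\qquad\sum_{e\in F:\,i(e)=i}a_e\le\tfrac18 . \tag{11}$$

We start with all nodes in $U$, and with $F=F_0$, $s=0$, $\alpha=\mathbf 1$. By (8), $M$ is block diagonal, with first block $I$ and second block at least $160I$. Hence $\phi_i\le1+1+1+160/160=4$, and this state is admissible.

*The procedure.* While $U$ is non-empty, we apply the first of the following steps that is possible.

1. If an active edge has $|s_e|=1$, remove it from $F$.
2. If a node of $U$ meets at most $K$ active edges, remove those edges from $F$ and the node from $U$.
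3. Minimize $\Phi$ over admissible states, varying only $s_e$ for $e\in F$ and $\alpha_i$ for $i\in U$.

Removing an edge from $F$ leaves $s$ unchanged. It can only increase $M$ and decrease $B_i$ in the semidefinite order. Together with (11), this shows that steps 1 and 2 preserve admissibility. In step 3, (11) gives $M\succeq I/(10n)$ and $0<\alpha_i\le5$ throughout the feasible set. That set is therefore compact, and the minimum is attained.

We show below that step 3 always produces an active edge with $|s_e|=1$. Granting this, the procedure terminates with $U$ and $F$ empty. Then $M\succ0$ and $\alpha_i\le5$ give $\|R(s)\|\le\sqrt{2000}<45$, and (10) gives the required distance. Every edge with $|s_e|<1$ was removed in step 2. Orienting it away from the node removed in that step shows that these edges form a $K$-sparse set.

*A direction of descent.* Suppose that $|s_e|<1$ for all $e\in F$ at the minimizer in step 3. Any change of the free variables that preserves (9) and $M\succ0$, and lowers $\Phi$, gives an admissible state. So no such change can exist.

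Put
$$\mu_i=n^{\phi_i},\qquad B=\sum_{i\in U}\mu_iB_i,\qquad Z=XBX,\qquad\zeta_e=v_e^TZv_e,$$
and write $\mu_e$ for $\mu_{i(e)}$. The conditions $\partial\Phi/\partial\alpha_i=0$ say that
$$Z_{ii}=\mu_i,\qquad i\in U. \tag{12}$$

Replace $s$ by $s+\tau h$, where $h\in\mathbf R^F$. Then $M$ becomes $M+\tau\Delta+\tau^2N$, where
$$\Delta=\sum_eh_eA_e,\qquad A_e=u_{i(e)}v_e^T+v_eu_{i(e)}^T+240s_ev_ev_e^T,\qquad N=120\sum_eh_e^2v_ev_e^T .$$
Its inverse is
$$X-\tau X\Delta X+\tau^2(X\Delta X\Delta X-XNX)+O(\tau^3).$$
With the weights $\mu_i$ held fixed, the coefficient of $\tau^2$ in $\sum_{i\in U}\mu_i\phi_i$ is therefore
$$\Psi(h)=Q(h)-120\sum_e\zeta_eh_e^2-40\sum_e\mu_ea_eh_e^2+80\sum_e\mu_es_eh_e\,v_e^TX\Delta Xv_e ,$$
where
$$Q(h)=\mathbf{Tr}(BX\Delta X\Delta X)=\|Z^{1/2}\Delta X^{1/2}\|_{\mathrm F}^2$$
is a positive semidefinite quadratic form in $h$.

Let $t_e=v_e^TX\Delta X\Delta Xv_e$. By Cauchy–Schwarz,
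$$80\,|s_eh_e\,v_e^TX\Delta Xv_e|\le80|h_e|\sqrt{a_et_e}\le20a_eh_e^2+80t_e .$$
Since $B\succeq40\sum_{e\in F}\mu_ev_ev_e^T$, we have $40\sum_e\mu_et_e\le Q(h)$. It follows that
$$\Psi(h)\le3Q(h)-20\sum_e\omega_eh_e^2,\qquad\text{where }\omega_e=\mu_ea_e+6\zeta_e>0. \tag{13}$$

Let $F'$ be the set of active edges with $a_e\le240^{-2}$. By (11), at most $7200|U|$ active edges lie outside $F'$. Since step 2 was not possible, $|F|>7500|U|$, and so $|F'|>300|U|$. For $e\in F'$ with tail $i$, (11) and (12) bound the corresponding diagonal coefficient of $Q$:
$$\|Z^{1/2}A_eX^{1/2}\|_{\mathrm F}^2\le3\big(Z_{ii}a_e+\zeta_eX_{ii}+240^2\zeta_ea_e\big)\le3\omega_e .$$
Thus, with respect to the inner product $\sum_e\omega_eh_eh'_e$ on $\mathbf R^{F'}$, the form $Q$ has trace at most $3|F'|$.

We have $0<y_e+\eta s_e<1$ on $F'$, so Claim 2 applies to $y+\eta s$, $U$ and $F'$. Within the subspace it provides, we impose the linear conditions
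$$c^Th=0,\qquad d_i^+(h)=0,\qquad\frac{d\phi_i}{d\tau}\Big|_{\tau=0}=0\qquad(i\in U).$$
The remaining subspace has dimension at least $|F'|-8|U|\ge|F'|/2$. The restriction of $Q$ to it still has trace at most $3|F'|$. So it contains a non-zero $h$ with $Q(h)\le6\sum_e\omega_eh_e^2$, and (13) gives $\Psi(h)<0$.

For small $\tau$, the move to $s+\tau h$ preserves (9) and $M\succ0$. Each $\phi_i$ with $i\in U$ is constant to first order, so $\Phi$ changes by
$$(\ln n)\,\Psi(h)\,\tau^2+O(\tau^3),$$
which is negative for small $\tau\ne0$. This contradiction proves Claim 5.

### 2.4. Rounding all digits

We can now prove the theorem. Let $w\in P$, and choose $k_0$ with $2^{k_0}\ge n$. Claim 4 gives a $k_0$-rounded point of $P$ with the same cost as $w$. The two Laplacians differ in norm by at most $n2^{-k_0}\le1$, so their distance is at most $1$.

Suppose that $y\in P$ is $k$-rounded, with $k\ge1$, and let $\eta=2^{-k}$. Apply Claim 5 to the set $F_0$ of edges on which $y_e$ is an odd multiple of $\eta$. The entries of $y+\eta s$ that are not multiples of $2\eta$ form a $(K+12)$-sparse set. Claim 4, applied with $k-1$, changes only these entries, each by at most $2\eta$, and preserves degrees. By Claim 1, we obtain a $(k-1)$-rounded point $y'\in P$ with the same cost as $y$ and
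$$\operatorname{dist}(y,y')\le90\sqrt\eta+4\sqrt{2(K+12)\eta}\le790\cdot2^{-k/2}.$$

Repeating this, we reach a $0$-rounded point $y$. In the convex combination given by Claim 3, some graph $G$ has cost at most $c^Ty=c^Tw$. Its indicator vector agrees with $y$ wherever $y_e\in\{0,1\}$. One more use of Claim 1 gives
$$\operatorname{dist}(L(G),L(w))\le1+790\sum_{k\ge1}2^{-k/2}+4\sqrt{12}+\sqrt2<2000 .$$

So for every $c$, some graph in $\mathcal G$ within distance $C$ of $L(w)$ has cost at most $c^Tw$. Hence no hyperplane strictly separates $w$ from the indicator vectors of the graphs in $\mathcal G$ within that distance. It follows that $w$ lies in their convex hull, which proves the theorem.

## 3. Examples

To apply the theorem, we find a matrix in the convex hull whose eigenvalues we can estimate, usually by averaging, and then use (2).

### 3.1. Graphs with prescribed degrees

Let $d_1\le\cdots\le d_n$ be the degree sequence of a simple graph. We will show that some simple graph $G$ with these degrees satisfies
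$$\sqrt{d_{k-1}}-C\ \le\ \sqrt{\lambda_k(L(G))}\ \le\ \sqrt{d_k+1}+C,\qquad k=2,\dots,n. \tag{14}$$

Let $\mathcal G$ be the family of graphs in which node $i$ has degree $d_i$. Let $w_{ij}$ be the fraction of these graphs that contain the edge $\{i,j\}$. By the theorem, it suffices to prove that
$$d_{k-1}\le\lambda_k(L(w))\le d_k+1 . \tag{15}$$

We first note that $w_{ij}\le w_{i'j}$ whenever $i<i'$ and $j\ne i,i'$. For $G\in\mathcal G$, let $N$ be the set of other nodes adjacent to exactly one of $i,i'$. Group together the graphs that have the same $N$ and agree except on edges between $N$ and $\{i,i'\}$. Within a group, the neighbors of $i$ in $N$ range over all subsets of a fixed size. That size is at most $|N|/2$, since $d_i\le d_{i'}$. So the inequality holds within each group.

For $0\le\theta<1$, let $T_\theta$ be the graph of pairs with $w_{ij}>\theta$. Then
$$L(w)=\int_0^1L(T_\theta)\,d\theta,\qquad d_i=\int_0^1d_i(T_\theta)\,d\theta .$$
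In $T=T_\theta$, a neighbor $j$ of $i$ is also a neighbor of every $i'>i$ other than $j$. These are threshold graphs, whose spectra were found by Merris [20]. We need bounds on subspaces that do not depend on $\theta$.

For the lower bound, let $x$ be supported on $S=\{k-1,\dots,n\}$, with $\mathbf 1^Tx=0$. Let $A$ be the set of neighbors of $k-1$ in $S$. Each node of $A$ is adjacent to all other nodes of $S$. The edges inside $S$ therefore contribute at least
$$|S|\,\|x\|^2-|S\setminus A|\,\|x\|^2=|A|\,\|x\|^2$$
to $x^TL(T)x$. Each neighbor of $k-1$ outside $S$ is adjacent to all of $S$, and contributes a further $\|x\|^2$. Hence $x^TL(T)x\ge d_{k-1}(T)\|x\|^2$.

For the upper bound, let $x$ be supported on $S=\{1,\dots,k\}$, and let $A$ be the set of neighbors of $k$ in $S$. All edges inside $S$ lie within $A\cup\{k\}$, so they contribute at most $(|A|+1)\|x\|^2$. Each node of $S$ has at most $d_k(T)-|A|$ neighbors outside $S$. Hence $x^TL(T)x\le(d_k(T)+1)\|x\|^2$.

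The two subspaces have dimensions $n-k+1$ and $k$. Integrating over $\theta$ and applying the Courant–Fischer theorem gives (15), and therefore (14).

In particular, every graphical sequence has a realization with
$$\lambda_2(L(G))\ge d_{\min}-2C\sqrt{d_{\min}},$$
so Fiedler's bound (4) is nearly attained for every degree sequence. This determines $\lambda^\star$ to leading order for any family defined solely by conditions on the sorted degrees, which is the setting of [9, §3.1]. If $\delta$ is the largest minimum degree occurring in such a family, then
$$\delta-2C\sqrt\delta\le\lambda^\star\le\delta+1 .$$

### 3.2. Graphs with block structure

The other three families in [9] are each defined by one budget and, in two cases, forbidden edges. The values of $\bar\lambda$ found there are as follows.

* With at most $m_c\le n_1n_2$ edges between two complementary sets of sizes $n_1$ and $n_2$,
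$$\bar\lambda=\frac{m_cn}{n_1n_2}.$$
* With at most $m$ edges, $q\ge2$ mutually non-adjacent sets of size $p$, and $t\ge1$ further nodes,
$$\bar\lambda=\min\Big\{t,\ \frac{2mt}{(t-1)\max\{t-pq,0\}+2pqt}\Big\}.$$
* With at most $m\le np$ edges, and $q\ge4$ blocks of size $p$ arranged in a ring,
$$\bar\lambda=\frac{2m}{n}\big(1-\cos(2\pi/q)\big).$$

By (3), each is attained to within $2C\bar\lambda^{1/2}$, uniformly in all the parameters.

For the ring we can also require the graph to be $d$-regular, where $d\le2p$ is even and $m=dn/2$. Join consecutive blocks by $(d/2)$-regular bipartite graphs, and average over permutations within the blocks. This produces the optimal matrix of [9], so $\bar\lambda$ is unchanged. The error in (3) is then $O(\sqrt d/q)$.

### 3.3. Regular spanning subgraphs

Let $H$ be $d$-regular and $d$-edge-connected, and let $1\le k<d$, with $kn$ even. We show that $H$ has a $k$-regular spanning subgraph $G$ with
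$$\operatorname{dist}\big(L(G),\tfrac kdL(H)\big)\le C,\qquad\big\|L(G)-\tfrac kdL(H)\big\|\le2C\sqrt{2k}. \tag{16}$$

Give each edge of $H$ the weight $k/d$, and consider the description (17) in the appendix, with $\beta_i=k$. For a non-empty proper set $S$, the left-hand side of the last inequality has at least $d$ terms, each at least $1/d$. For the empty set and the full set, the parity condition fails. So the weights lie in the convex hull of the $k$-regular spanning subgraphs, and the theorem gives the first bound in (16). The second follows because both matrices have norm at most $2k$.

The connectivity assumption holds whenever $\lambda_2(L(H))\ge2$. Indeed, a set with $1\le|S|\le n/2$ then has at least $\max\{|S|,\,|S|(d+1-|S|)\}\ge d$ outgoing edges.

It follows that a $d$-regular graph with $\lambda_2\ge\gamma d$ has a $k$-regular spanning subgraph with $\lambda_2\ge\gamma k/4$, for every $k$ with $4C^2/\gamma\le k<d$ and $kn$ even. The required degree depends only on $\gamma$.

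### 3.4. Families with a gap

For the family of all $d$-regular graphs, symmetry gives $\bar\lambda=nd/(n-1)$. The Alon–Boppana bound [21] gives $\lambda^\star\le d-2\sqrt{d-1}+o(1)$ as $n\to\infty$. So an error of order $\bar\lambda^{1/2}$ in (3) is unavoidable.

To see that two budgets are too many, let $G_i$, for $i=1,2$, be the complete graph with all edges at node $i$ deleted. A generic hyperplane through their two indicator vectors contains no other $0$–$1$ vector. Two opposite budgets therefore define the family $\{G_1,G_2\}$, for which $\lambda^\star=0$. The average of the two graphs has weight at least $1/2$ on every pair except $\{1,2\}$, so $\bar\lambda\ge(n-2)/2$.

## 4. Other spectral functions

Ghosh and Boyd also apply their relaxation to other convex or concave functions of $L$. Since (2) controls every eigenvalue, we can estimate these gaps too. Let $\mathcal G$ be degree-constrained, possibly with one budget.

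* *Spectral radius.* If $\underline\lambda$ is the minimum of $\lambda_n$ over the convex hull, then some graph in $\mathcal G$ has $\lambda_n\le(\underline\lambda^{1/2}+C)^2$.

* *Sums of extreme eigenvalues.* Let $\psi(L)$ be the mean of the $k$ largest eigenvalues, or the mean of $\lambda_2,\dots,\lambda_{k+1}$. By (2) and the triangle inequality in $\mathbf R^k$, the function $\sqrt\psi$ is 1-Lipschitz with respect to $\operatorname{dist}$. Its optimal values over $\mathcal G$ and over the convex hull therefore differ by at most $C$.

* *Spanning trees, effective resistance and averaging error.* Suppose $\bar\lambda>C^2$, and put $\epsilon=(C^2/\bar\lambda)^{1/3}$. Let $\bar L$ attain $\bar\lambda$, and let $L$ be any matrix in the hull. The matrix $(1-\epsilon)L+\epsilon\bar L$ has $\lambda_2\ge\epsilon\bar\lambda=C^2/\epsilon^2$. Rounding it gives $G\in\mathcal G$ with
$$\lambda_k(L(G))\ge(1-\epsilon)^3\lambda_k(L)\quad\text{for all }k .$$
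So the convex bounds on $(\prod_{k\ge2}\lambda_k)^{1/(n-1)}$, $\sum_{k\ge2}\lambda_k^{-1}$ and $\sum_{k\ge2}\lambda_k^{-2}$ are attained to within factors $(1-\epsilon)^3$, $(1-\epsilon)^{-3}$ and $(1-\epsilon)^{-6}$, respectively.

* *Random walks.* Suppose the degrees are prescribed exactly and are positive, and let $D$ be their diagonal matrix. Since $\|D^{-1/2}\|=1/\sqrt{d_{\min}}$, rounding $L$ changes the square root of each eigenvalue of $D^{-1/2}LD^{-1/2}$ by at most $C/\sqrt{d_{\min}}$.

## Appendix

### Proof of Claim 2

Form a multigraph $\Gamma$ from two copies of the graph $E_1\setminus E_0$, joining the two copies of node $i$ by $f_i-g_i$ parallel edges. At both copies of $i$, let $\beta_i$ be $f_i$ minus the degree of $i$ in $E_0$. A *$\beta$-factor* of $\Gamma$ is a set of edges with degrees $\beta_i$.

The sets $E(G)\setminus E_0$, for $G\in\mathcal G$, are exactly the restrictions of $\beta$-factors to the first copy. To extend such a set, use it in both copies, and add $f_i-d_i(G)$ of the parallel edges at $i$. It therefore suffices to prove the claim for a point $y$ in the convex hull of the $\beta$-factors.

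Write $V$ for the node set of $\Gamma$, and $\partial S$ for the set of edges with exactly one end in $S$. By the theorem of Edmonds and Johnson (see [22, Chapter 33]), the convex hull of the $\beta$-factors of a loopless multigraph is given by
$$0\le y_e\le1,\qquad d_i(y)=\beta_i,\qquad\sum_{e\in\partial S\setminus J}y_e+\sum_{e\in J}(1-y_e)\ge1, \tag{17}$$
where the last inequality is required for all $S\subseteq V$ and $J\subseteq\partial S$ with $\sum_{i\in S}\beta_i+|J|$ odd.

Let $z$ be a $0$–$1$ vector nearest to $y$, and put $r_e=|y_e-z_e|\le1/2$. Write $r(\partial S)=\sum_{e\in\partial S}r_e$. Call $S$ *odd* if $\sum_{i\in S}(\beta_i-d_i(z))$ is odd, and *even* otherwise. The set $V$ is even. With $J'=J\,\triangle\,\{e\in\partial S\mid z_e=1\}$, the last inequality in (17) becomes
$$r(\partial S)+\sum_{e\in J'}(1-2r_e)\ge1, \tag{18}$$
where $|J'|$ is even if $S$ is odd, and odd if $S$ is even.

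Define $\rho(S)=1$ for odd $S$, and $\rho(S)=\max_{e\in\partial S}2r_e$ for even $S$, with an empty maximum equal to zero. Taking $|J'|\le1$ in (18) gives $r(\partial S)\ge\rho(S)$. We call $S$ *tight* if equality holds. From the definition,
$$\rho(V\setminus S)=\rho(S),\qquad\rho(A\cup B)\le\max\{\rho(A),\rho(B)\}\quad\text{for disjoint }A,B. \tag{19}$$
We call an edge $e$ *heavy* if $r_e>0$ and $r(\partial S)\le2r_e$ for some $S$ with $e\in\partial S$.

Our subspace consists of the vectors $h\in\mathbf R^F$ such that

* (a) $d_i(h)=0$ for $i\in U$;
* (b) $h_e=0$ for every heavy edge $e$;
* (c) $\sum_{e\in\partial S}(1-2z_e)h_e=0$ for every tight $S$.

Suppose (18) holds with equality. If $J'$ is empty, then $S$ is odd and tight. Otherwise, each $e\in J'$ satisfies $r(\partial S)\le2r_e\le\rho(S)$, so $S$ is tight and $e$ is either heavy or has $r_e=0$. In both cases $h$ vanishes on $J'$. Condition (c) then says that the corresponding equality in (17) persists along $h$. Hence $y+\tau h$ satisfies (17) for small $|\tau|$.

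It remains to count the conditions. There are $|U|$ in (a). If $e$ is heavy, with associated set $S$, then Cauchy–Schwarz gives
$$1=(b_e^T\mathbf 1_S)^2\le\big(b_e^TL(r)^\dagger b_e\big)\,r(\partial S)\le2r_e\,b_e^TL(r)^\dagger b_e .$$
By (5), which also holds for multigraphs, at most $2|U|$ heavy edges lie inside $U$. We finish by showing that (c) has rank at most $2|U|$.

Two sets *cross* if all four parts into which they divide $V$ are non-empty. Let $\mathcal C$ be a maximal family of pairwise non-crossing tight sets. It is closed under complements. Let $\chi(S)$ be the indicator vector of $\{e\in\partial S\mid r_e>0\}$. We claim that $\chi(A)$ lies in the span of $\{\chi(S)\mid S\in\mathcal C\}$ for every tight $A$.

If not, take a counterexample $A$ that crosses the fewest members of $\mathcal C$. By maximality, it crosses some $B\in\mathcal C$. Passing to complements if necessary, we can assume that $A\setminus B$ has the least value of $\rho$ among the four parts. Then (19) gives $\rho(A)\le\rho(A\cap B)$ and $\rho(B)\le\rho(A\cup B)$. We also have
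$$r(\partial A)+r(\partial B)=r(\partial(A\cap B))+r(\partial(A\cup B))+2r_0,$$
where $r_0$ is the total $r$-weight between $A\setminus B$ and $B\setminus A$. It follows that $A\cap B$ and $A\cup B$ are tight and that $r_0=0$. Therefore
$$\chi(A)+\chi(B)=\chi(A\cap B)+\chi(A\cup B),$$
so one of $A\cap B$ and $A\cup B$ is also a counterexample.

If a set crosses neither $A$ nor $B$, then it or its complement lies within one of the four parts, so it crosses neither $A\cap B$ nor $A\cup B$. Moreover, $B$ crosses $A$ but neither of these two sets. The new counterexample thus crosses fewer members of $\mathcal C$ than $A$ does, a contradiction.

So it suffices to impose (c) for the members of $\mathcal C$ that avoid one fixed node. Any two of these are nested or disjoint, so they have at most $2|U|$ distinct non-empty intersections with $U$. Since $F$ lies inside $U$, condition (c) depends only on $S\cap U$. Conditions (a)–(c) therefore have rank at most $5|U|$, which proves Claim 2.

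### Proof of Claim 3

Among the probability distributions on $\mathcal G$ with mean $y$, choose one that minimizes the expectation of $\sum_id_i(G)^2$. Suppose that $G$ and $G'$ are in its support, with $d_i(G)\ge d_i(G')+3$ for some $i$.

Color the edges of $E(G)\setminus E(G')$ red, and those of $E(G')\setminus E(G)$ blue. At each node, pair red edges with blue edges until one color is exhausted. Leave $i$ along a red edge that is unpaired at $i$, and follow the pairings until reaching a node $j$ along an edge that is unpaired at $j$. This traces an alternating trail. Exchange its edges between $G$ and $G'$.

The sum of the two indicator vectors is unchanged, and so are the degrees at all nodes other than $i$ and $j$. At $i$, the larger degree falls and the smaller rises by one, or by two if $j=i$. Both new values lie strictly between the old ones. If $j\ne i$, the last edge has the majority color at $j$, so both new degrees at $j$ lie weakly between the old ones.

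The two new graphs therefore satisfy (1), and their total sum of squared degrees is smaller. Moving an equal amount of probability from $G$ and $G'$ to the new graphs contradicts minimality. Hence the degrees of any node, over all graphs in the support, differ by at most two. They are then within two of their mean $d_i(y)$, which proves Claim 3.
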